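# The Efficiency of Bootstrapping: Matching Finite-Sample Bounds for Asynchronous Multi-Step TD-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the sample complexity of tabular multi-step temporal-difference (TD) learning on a single trajectory as an explicit function of the return being used. The result covers $n$-step returns, $\lambda$-returns and general averages of $n$-step returns, under constant, non-increasing and arbitrary stepsizes. For rapidly mixing chains with near-uniform stationary distribution, the upper and lower bounds match up to logarithmic factors.

Let $H$ be the effective horizon, fix the accuracy, and let the state space be large. On every such problem with noisy rewards, TD(0) and Monte Carlo both need order $H$ samples per state, while the best $n$-step method needs $H^{1/2}$ and the best average of returns needs $H^{1/3}$. With non-increasing stepsizes, the four worst-case rates are $H^2$, $H$, $H^{2/3}$ and $H^{1/2}$. In this setting, these results answer the question of Sutton (1999) on the efficiency of bootstrapping and supply the matching lower bound called for by Chen and Maguluri (2026).

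## 1 Introduction

A TD algorithm updates the value of a state using some observed rewards followed by its own current estimate. The number of rewards controls the degree of *bootstrapping*. TD(0) uses one reward, and the Monte Carlo method uses all of them. In experiments, an intermediate choice usually does best, and Sutton (1999) listed a theoretical account of the efficiency of bootstrapping among the main open problems of reinforcement learning (RL).

Chen, Maguluri, Shakkottai and Shanmugam (2021) approached this problem through finite-sample analysis. Their bound for $n$-step TD is proportional to $n/(1-\gamma^n)^2$, which suggests choosing $n$ close to the effective horizon $H=1/(1-\gamma)$. However, the minimizer of an upper bound need not be the best algorithm. Chen and Maguluri (2026, Section 3.2) accordingly regard the problem as unresolved until a matching lower bound is found. In this paper, we sharpen the upper bound and prove that the sharpened bound is tight.

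### 1.1 Main Contributions

Let $d$ be the number of states and $\epsilon$ the target root-mean-square error. In this summary, the mixing time and the non-uniformity of the stationary distribution are treated as constants.

**Matching Bounds for Multi-Step Returns.** The sample complexity depends on the return through two numbers: its contraction gap $\theta$ and its variance factor $\nu$. For $n$-step TD with $n\le H$, we have $\theta\asymp n/H$ and $\nu\asymp n$. With the best stepsizes in $[0,1]$, the sample complexity on *every* instance with noisy rewards is
$$\tilde\Theta\left(\frac d\theta+\frac{d\nu+H^2}{\epsilon^2}\right).$$
With non-increasing stepsizes, the worst-case complexity has the same form, with $d/(\theta^2\epsilon)$ in place of $d/\theta$. Thus the costs of slow contraction and of large variance add, whereas the bound of Chen et al. (2021) multiplies them.

**The Optimal Degree of Bootstrapping.** The best $n$ is of order $\epsilon\sqrt H$ with arbitrary stepsizes, and of order $(\epsilon H^2)^{1/3}$ with non-increasing stepsizes, whenever these quantities exceed one. A mixture of the one-step return and a long return does better still. For fixed $\epsilon$ and $d\ge H^2$, the numbers of samples per state are as follows, up to logarithmic factors.

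| Return | Constant stepsize (worst case) | Non-increasing (worst case) | Arbitrary (every noisy instance) |
|---|---|---|---|
| TD(0) | $H^2$ | $H^2$ | $H$ |
| Monte Carlo | $H$ | $H$ | $H$ |
| Best $n$-step or $\lambda$-return | $H$ | $H^{2/3}$ | $H^{1/2}$ |
| Best average of $n$-step returns | $H^{2/3}$ | $H^{1/2}$ | $H^{1/3}$ |

**A Lower Bound for Eligibility Traces.** TD($\lambda$) with accumulating traces does not share the gain of the $\lambda$-return. On large state spaces, with non-increasing stepsizes at most $1/\log_2d$, it needs $\Omega(H)$ samples per state in the worst case, for every $\lambda$.

### 1.2 Motivation and Technical Approach

We explain the result informally for $n$-step TD with stepsize $\alpha$.

**Two time scales.** On a rapidly mixing chain, the part of the error common to all states decays at rate $\alpha\theta/d$. The remaining part decays at the much faster rate $\alpha/d$, and it carries most of the noise. An analysis based on one contraction factor charges all of the noise to the slow rate. A large stepsize followed by a small one separates the two tasks: the first stage removes the common error, and the second averages the local noise.

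**The cost of a single trajectory.** Whether a state is soon revisited is correlated with the reward just received. This biases each target by order $\alpha$, and bootstrapping amplifies the bias to $\alpha/\theta$. The first stage therefore needs $\alpha\le\epsilon\theta$ and lasts $d/(\theta^2\epsilon)$ steps. We prove that no non-increasing schedule avoids this cost, and that updating once every few mixing times does avoid it.

### 1.3 Related Literature

Finite-sample upper bounds for TD-learning with Markovian samples appear in Bhandari et al. (2018), Srikant and Ying (2019), Chen et al. (2021) and Mou et al. (2021). Peng (2026) proves a near-minimax bound for asynchronous TD(0), with leading term of order $dH^3/\epsilon^2$ in our normalization and no mixing-time factor. These results do not give lower bounds as a function of the return. Work on the choice of return is discussed in Section 3.

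Several ingredients of our proofs have precedents. The backward representation of the iterates goes back to the action-replay process of Watkins and Dayan (1992), and Peng (2026) analyzes TD(0) through a particle moving in reverse time. Conditioning across a mixing time is standard (Bertsekas and Tsitsiklis, 1996; Srikant and Ying, 2019). Devraj and Meyn (2022) identified the slow constant direction in $Q$-learning. Huo et al. (2023) characterized the stationary bias of constant-stepsize Markovian linear recursions. Step decay and data dropping were studied for least squares by Ge et al. (2019) and Nagaraj et al. (2020), respectively.

## 2 Multi-Step TD-Learning

### 2.1 Problem Setting

A fixed policy $\pi$ induces a Markov reward process (MRP) on a set $\mathcal S$ of $d$ states. Given $\mathcal F_k=\sigma(S_0,R_0,\dots,R_{k-1},S_k)$, the law of $(R_k,S_{k+1})\in[0,1]\times\mathcal S$ depends only on $S_k$. Let $P$ be the transition matrix, $\kappa$ its stationary distribution, and $V_\pi(s)=\mathbb E[\sum_k\gamma^kR_k\mid S_0=s]$, where $\gamma\in(0,1)$.

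**Assumption 2.1.** There are an integer $\tau\ge1$ and a number $B\ge1$ such that $\|P^\tau(s,\cdot)-\kappa\|_{\rm TV}\le1/4$ and $1/(Bd)\le\kappa(s)\le B/d$ for all $s$.

*Remark.* Every irreducible aperiodic chain satisfies this assumption for some $\tau$ and $B$. Our bounds depend polynomially on both.

**Assumption 2.2.** There is $\sigma>0$ such that $\operatorname{Var}(R_0\mid S_0,S_1)\ge\sigma^2$ almost surely.

Assumption 2.2 is used only for lower bounds.

A *return* is specified by a probability vector $(g_1,\dots,g_n)$, where $g_i$ is the weight of the $i$-step return. Put $b_i=g_i\gamma^i$. Put $h_j=\gamma^j\sum_{i>j}g_i$ for $0\le j<n$, and $h_j=0$ otherwise. At step $k$, the algorithm changes only the entry $S_k$:
$$V_{k+1}(S_k)=(1-\alpha_k)V_k(S_k)+\alpha_k\Big(\sum_{j=0}^{n-1}h_jR_{k+j}+\sum_{i=1}^nb_iV_k(S_{k+i})\Big).\tag{1}$$
When $g_n=1$, this is the $n$-step TD algorithm analyzed by Chen et al. (2021). Define
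$$\theta=1-\sum_ib_i,\qquad\nu=\sum_jh_j^2,\qquad\bar n=\sum_jh_j=\theta H.$$
Note that $1\le\nu\le\bar n\le H$. By the Cauchy–Schwarz inequality, $H^2\le n\nu/\theta^2$. The next condition excludes returns whose length $n$ is needlessly large.

**Condition 2.1.** There is $\chi\ge1$ such that $n\nu/\theta^2\le\chi(H^2+d\nu)$.

*Remark.* The condition holds with $\chi=1$ for every return once $d\ge n/\theta^2$. It holds with $\chi=n/\bar n$ for every $d$. In all examples of Section 3, $\chi$ is at most logarithmic.

We take $V_0=0$, $S_0\sim\kappa$, and deterministic stepsizes $\alpha_k\in[0,1]$. The iterates then remain in $[0,H]^d$. The error is measured by
$$\mathcal E_T=\frac1d\,\mathbb E\|V_T-V_\pi\|_2^2.$$

**Definition 2.1.** For a given MRP and return, $N_{\rm all}(\epsilon)$ is the least number of samples $T+n$ for which some stepsize sequence gives $\mathcal E_T\le\epsilon^2$. Restricting to non-increasing sequences defines $N_{\rm dec}(\epsilon)$, and restricting to constant sequences defines $N_{\rm con}(\epsilon)$.

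### 2.2 Finite-Sample Guarantees

The notation $\tilde\Theta$ hides factors polynomial in $B$, $\tau$, $\chi$ and $\log(dnH/\epsilon)$, and in $1/\sigma$ when Assumption 2.2 is imposed. The letters $c$ and $C$ denote positive numerical constants.

**Theorem 2.1.** *Consider Algorithm (1) with a return satisfying Condition 2.1.*

*(1) For every MRP satisfying Assumptions 2.1 and 2.2, and every $\epsilon\le\sigma^3/4$,*
$$N_{\rm all}(\epsilon)=\tilde\Theta\left(\frac d\theta+\frac{d\nu+H^2}{\epsilon^2}\right).$$

*(2) For $\epsilon\le1/32$, with suprema over all MRPs on $d$ states satisfying Assumption 2.1,*
$$\sup N_{\rm dec}(\epsilon)=\tilde\Theta\left(\frac d{\theta^2\epsilon}+\frac{d\nu+H^2}{\epsilon^2}\right),\qquad\sup N_{\rm con}(\epsilon)=\tilde\Theta\left(\frac d{\theta^2\epsilon}+\frac{d\nu/\theta+H^2}{\epsilon^2}\right).$$

*The lower bounds do not require Condition 2.1, and those in (2) lose only numerical constants.*

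The lower bounds allow the stepsizes to be tuned to the MRP. The upper bounds use three schedules that depend on the MRP only through $d$, $B$ and $\tau$. Let
$$t=\tau\lceil100\log_2T\rceil,\qquad\alpha=\frac{Bdt^4}{\theta T}.\tag{2}$$

- The *constant* schedule is $\alpha_k\equiv\alpha$.
- The *two-stage* schedule drops from $\alpha$ to $\theta\alpha$ at a time $T_1\in[T/2,3T/4]$, specified in Appendix A.
- The *thinned* schedule equals the two-stage schedule at multiples of $t$ and is zero elsewhere.

**Proposition 2.1 (Upper bounds).** *Suppose Assumption 2.1 holds. There is $\Gamma=C(B\tau\log T)^C$ such that the following hold whenever $T\ge2$ and $T\ge\Gamma(d/\theta+d\nu+n\nu/\theta^2)$. In (2) and (3), assume also that $T\ge d/\theta^2$. For every state $s$, the error $\mathbb E|V_T(s)-V_\pi(s)|^2$ is at most:*

*(1) $\Gamma\left[\frac{d\nu}T+\frac{n\nu}{\theta^2T}\right]$ for the thinned schedule;*

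*(2) $\Gamma\left[\frac{d\nu}T+\frac{n\nu}{\theta^2T}+\left(\frac d{\theta^2T}\right)^2\right]$ for the two-stage schedule;*

*(3) $\Gamma\left[\frac{d\nu}{\theta T}+\frac{n\nu}{\theta^2T}+\left(\frac d{\theta^2T}\right)^2\right]$ for the constant schedule.*

The worst-case lower bounds use two MRPs, both with $B=\tau=1$.

- In the *independent MRP*, the states are i.i.d. uniform and the rewards are independent Bernoulli$(1/2)$ variables.
- In the *lazy MRP*, the rewards are i.i.d. Bernoulli$(1/4)$. If $R_k=1$, then $S_{k+1}=S_k$. Otherwise, $S_{k+1}$ is drawn uniformly from $\mathcal S$.

**Proposition 2.2 (Lower bounds).** *The following hold for every return.*

*(1) Under Assumption 2.2, every stepsize sequence satisfies*
$$\mathcal E_T\ge\frac{\sigma^6}4\max\left\{\frac{d\nu}{T+d},\frac{H^2}{T+n}\right\}.$$

*(2) Under Assumptions 2.1 and 2.2, if $\mathcal E_T\le\sigma^4/4$, then $T+d\ge\sigma^2d/(8Bt_0^2\theta)$, where $t_0=\tau\lceil\log_2(2Bd)\rceil$.*

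*(3) On the independent MRP, every constant stepsize satisfies $\mathcal E_T\ge\min\{1/16,\ d\nu/(256\theta T)\}$.*

*(4) On the lazy MRP with $d\ge C\bar n^2$, every non-increasing sequence satisfies $\sqrt{\mathcal E_T}\ge\min\{H/16,\ d/(1024\theta^2T)\}$.*

*Proof of Theorem 2.1.* The upper bounds follow from Proposition 2.1 and Condition 2.1. If $\mathcal E_T\le\epsilon^2$ and $\epsilon\le\sigma^3/4$, Proposition 2.2 (1) gives $T\ge d$. Parts (1) and (2) of that proposition then give the first lower bound.

For the worst-case bounds, apply parts (1) and (3) to the independent MRP, for which $\sigma=1/2$. This gives all terms except $d/(\theta^2\epsilon)$. That term follows from part (4) when $d\ge C\bar n^2$. Otherwise it is at most $CH^2/\epsilon$ and is already covered. ∎

### 2.3 Outline of the Proof

Let $\mathbf 1_s$ be the unit vector at $s$. Define $e_k=V_k-V_\pi$ and
$$\delta_k=R_k+\gamma V_\pi(S_{k+1})-V_\pi(S_k),\qquad\xi_k=\sum_jh_j\delta_{k+j},\qquad a_k=\mathbf 1_{S_k}-\sum_ib_i\mathbf 1_{S_{k+i}}.$$
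Then $\mathbb E[\delta_k\mid\mathcal F_k]=0$, and (1) reads $e_{k+1}=e_k+\alpha_k\mathbf 1_{S_k}(\xi_k-a_k^\top e_k)$.

Fix a probability vector $q_T$ and run the backward recursion
$$\omega_k=\alpha_kq_{k+1}(S_k),\qquad q_k=q_{k+1}-\omega_ka_k.\tag{3}$$
Set $\alpha_k=0$ and $q_k=q_T$ for $k\ge T$. Telescoping $q_k^\top e_k$ and $q_k^\top V_k$ gives
$$q_T^\top e_T=q_0^\top e_0+\sum_k\omega_k\xi_k,\qquad q_T^\top V_T=\sum_k\omega_k\sum_jh_jR_{k+j}.\tag{4}$$

The vector $q_k$ is measurable with respect to the future, $\mathcal G_k=\sigma(S_k,R_k,S_{k+1},\dots)$. In one backward step, the entry $S_k$ is multiplied by a factor in $[1-\alpha_k,1]$, and every other entry increases by an amount in $[0,\omega_k]$. Hence $q_k\ge0$. Its mass $M_k=\|q_k\|_1$ satisfies
$$M_k=M_{k+1}-\theta\omega_k,\qquad\text{and so}\qquad\sum_k\omega_k\le1/\theta.\tag{5}$$

For the upper bounds (Appendix A), we use $\|q_k\|_2^2$ as a Lyapunov function. This builds on the Euclidean contraction of the on-policy asynchronous operator observed by Chen et al. (2021). We show that $q_k$ spreads over the states at a rate independent of $\theta$, and then expand $\sum_k\omega_k\xi_k$ to second order in the stepsize.

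For the lower bounds (Appendices B and C), the positivity of $\omega_k$ prevents cancellation of noise. A particle argument limits the speed of learning, and a direct calculation on the lazy MRP shows that the bias always has the same sign.

## 3 The Optimal Degree of Bootstrapping

Throughout this section, $N_{\rm all}$ refers to any MRP in Theorem 2.1 (1), and the suprema are those of Theorem 2.1 (2).

### 3.1 $n$-Step TD

For $n$-step TD, $\nu\asymp\bar n\asymp\min(n,H)$. We identify Monte Carlo with $n=\lceil H\log(H/\epsilon)\rceil$, for which the bootstrapped term in (1) is at most $\epsilon$. Its complexity is that of $n=H$, up to logarithmic factors. Substitution in Theorem 2.1 gives the following.

**Corollary 3.1.** *For $n$-step TD with $1\le n\le H$,*
$$N_{\rm all}=\tilde\Theta\left(\frac{dH}n+\frac{dn+H^2}{\epsilon^2}\right),\qquad\sup N_{\rm dec}=\tilde\Theta\left(\frac{dH^2}{n^2\epsilon}+\frac{dn+H^2}{\epsilon^2}\right),$$
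$$\sup N_{\rm con}=\tilde\Theta\left(\frac{dH^2}{n^2\epsilon}+\frac{dH+H^2}{\epsilon^2}\right).$$
*Up to constants, the three expressions are minimized by $n\asymp\max(1,\epsilon\sqrt H)$, by $n\asymp\max(1,(\epsilon H^2)^{1/3})$, and by any $n\ge\sqrt{\epsilon H}$, respectively.*

The choice $n\approx H$ of Chen et al. (2021) is thus optimal in order for a constant stepsize, although it does no better than Monte Carlo. Once the stepsize may decrease, that choice loses a polynomial factor.

The advantage of an intermediate $n$ is not confined to hard instances. Fix $\epsilon$ and let $d\ge H^2$. On every MRP in Theorem 2.1 (1), the two-stage schedule with $n\asymp H^{2/3}$ uses $\tilde O(H^{2/3})$ samples per state. TD(0) and Monte Carlo need $\tilde\Omega(H)$ under any schedule.

**Related literature.** Kearns and Singh (2000) prove bias–variance upper bounds for a phased version of TD, whose variance is studied further by Pan and Schölkopf (2026). Cheikhi and Russo (2023) quantify the asymptotic advantage of batch TD(0) over Monte Carlo. This agrees with Corollary 3.1, in which $n=1$ becomes optimal as $\epsilon\to0$. Duan and Wainwright (2022) show that lookahead helps under model misspecification, a mechanism that is absent here.

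### 3.2 TD($\lambda$)

Let $\ell=1/(1-\gamma\lambda)$. The forward view of TD($\lambda$) uses the truncated $\lambda$-return (Sutton and Barto, 2018, Chapter 12), for which $h_j=(\gamma\lambda)^j$ when $j<n$. Take $n=\lceil\ell\log(H/\epsilon)\rceil$. Then $\nu\asymp\bar n\asymp\ell$, which gives the following.

**Corollary 3.2.** *Corollary 3.1 holds for the $\lambda$-return with $1/(1-\gamma\lambda)$ in place of $n$.*

The backward view, analyzed by Chen et al. (2021), uses accumulating traces:
$$z_k=\sum_{i=0}^k(\gamma\lambda)^{k-i}\mathbf 1_{S_i},\qquad V_{k+1}=V_k+\alpha_kz_k\big(R_k+\gamma V_k(S_{k+1})-V_k(S_k)\big).\tag{6}$$
The next result is proved in Appendix D.

**Theorem 3.1.** *Let $\lambda\in[0,1]$, $\epsilon\le1/32$ and $d\ge(2H/\epsilon)^C$. Run (6) from $V_0=0$ on the lazy MRP with non-increasing stepsizes in $[0,1/\log_2d]$. If $\mathcal E_T\le\epsilon^2$, then*
$$T\ge\frac{dH^2(1-\gamma\lambda)}{80\epsilon}\ge\frac{dH}{80\epsilon}.$$

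The two-stage schedule lies in this stepsize range. At fixed accuracy, the best $\lambda$-return therefore beats every accumulating-trace algorithm in the theorem by a factor $\tilde\Omega(H^{1/3})$. We do not prove a matching upper bound for (6).

### 3.3 General Averages of Returns

**Corollary 3.3.** *Fix $\epsilon$ and let $d\ge H^2$. Minimized over all returns, the quantities $N_{\rm all}$, $\sup N_{\rm dec}$ and $\sup N_{\rm con}$ are $\tilde\Theta(dH^{1/3})$, $\tilde\Theta(dH^{1/2})$ and $\tilde\Theta(dH^{2/3})$. They are attained by giving weight $w$ to the $\lceil H\rceil$-step return and weight $1-w$ to the one-step return, with $w=H^{-1/3}$, $H^{-1/4}$ and $H^{-1/3}$, respectively.*

*Proof.* Let $J=\lceil H\rceil$. Every return satisfies $h_{j+J}\le h_j/e$. Hence $\bar n\le(1-1/e)^{-1}\sqrt{J\nu}$, which gives $\nu\ge\theta^2H/6$. For the stated mixture with $w\ge H^{-1/2}$, we have $\theta\asymp w$, $\nu\asymp\theta^2H$ and $\chi=O(1)$. It remains to minimize $\theta^{-1}+\theta^2H$, $\theta^{-2}+\theta^2H$ and $\theta^{-2}+\theta H$. ∎

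**Related literature.** Daley et al. (2024) show, under a model for the TD errors, that averaging returns reduces variance at a fixed contraction factor. The quantity $\nu$ and mixtures of two returns both appear in their work. Corollary 3.3 determines how much such averaging can reduce the sample complexity.

## 4 Conclusion

We proved matching upper and lower bounds for multi-step TD-learning on a single trajectory. They identify the optimal degree of bootstrapping and show that an intermediate choice beats both extremes by a polynomial factor. The results concern the last iterate with deterministic stepsizes. The sharp dependence on $\tau$ and $B$, the effect of iterate averaging, and a matching upper bound for accumulating traces are not settled here.

# Appendices

## A Proof of Proposition 2.1

### A.1 Notation and Preliminaries

Write $x\lesssim y$ for $x\le C(Bt)^Cy$, and put $D=d+n$. The hypothesis on $T$ implies $B,\tau,d,n,H\le T$.

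By submultiplicativity (Levin and Peres, 2017, Chapter 4), any two rows of $P^j$ are within total variation distance $2^{-\lfloor j/\tau\rfloor}$. Hence $|V_\pi(s)-V_\pi(s')|\le2\tau$ and $|\delta_k|\le3\tau$. Moreover, for $j\ge t$ and every $\mathcal F_k$-measurable $Z$,
$$\left|\frac{P^j(x,y)}{\kappa(y)}-1\right|\le T^{-98},\qquad\big|\mathbb E[Z\mid\mathcal G_{k+j}]-\mathbb EZ\big|\le T^{-98}\,\mathbb E|Z|.\tag{7}$$
The second inequality follows from the first by Bayes' rule.

We use *short blocks* of length $r=n+t$ and *long blocks* of length $m$. Here $m$ is the least multiple of $r$ exceeding $C_1B^2t^5(d+r)$, for a large constant $C_1$. Let $K=\lfloor T/(2m)\rfloor$ and $T_1=T-Km$. For a stepsize $x$, put $\rho(x)=xm/(4Bdt^3)$. Since $Km\ge T/4$, (2) gives
$$\theta\rho(\alpha)K\ge t/16\ge2\log T.\tag{8}$$

The proof uses only that the initial iterate lies in $[0,H]^d$, even if it depends on the trajectory. We may therefore skip the first $T-2Km$ updates and shift time. We keep the values of $t$ and $\alpha$, and still write $T$ for the final index $2Km$, which has changed by at most a factor of two. Each stage now consists of $K$ long blocks. We call the shifted multiples of $t$ *marked* times.

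Let $\Lambda(w)=C_0B(w/d+t^2)$, and let $\mathcal A$ be the event that:

1. no state is visited more than $\Lambda(w)$ times in any $w$ consecutive times in $[0,2T]$;
2. in each long block, each state is visited at no fewer than $m/(8Bdt)$ marked times;
3. $|\xi_k|\le t\sqrt\nu$ for all $k<T$.

Along a residue class modulo $t$, the conditional probability of visiting a given state lies in $[1/(2Bd),2B/d]$, by (7). Chernoff bounds on each class give the first two properties, and Azuma's inequality gives the third. Thus $\mathbb P(\mathcal A^c)\le T^{-98}$ for large $C_0$ and $C_1$.

All random variables below are bounded by $T^{10}$. The additive errors caused by (7) and by $\mathcal A^c$ therefore total $O(T^{-20})$, and we omit them.

Put $\Lambda=\Lambda(m)\le2C_0Bm/d$. For large $\Gamma$, the hypothesis on $T$ gives $\alpha m/d\le c/(Bt)^3$, with $c$ as small as we wish. Taking $C_1\ge32C_0$, we obtain, for every $x\le\alpha$,
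$$\alpha\Lambda\le\tfrac14,\qquad4x\Lambda(r)+32x^2\Lambda^2\le\rho(x)\le\tfrac12,\qquad\alpha\lesssim\frac d{\theta T},\qquad\alpha\Lambda\lesssim\frac D{\theta T}.\tag{9}$$

### A.2 Step One: The Lyapunov Drift

Take $q_T=\mathbf 1_s$ in (3).

**Lemma A.1.** *Let $I=[k_0,k_0+m)$ be a long block whose nonzero stepsizes equal $x$. Let $q=q_{k_0+m}$, $q'=q_{k_0}$ and $\rho=\rho(x)$.*

*(1) On $\mathcal A$, we have $\rho\|q\|_1\le\sum_{k\in I}\omega_k\le2\alpha\Lambda$, and $\|q_k\|_2\le2\|q\|_2$ for $k\in I$.*

*(2) $\mathbb E\|q'\|_2^2\le(1-\rho)\,\mathbb E\|q\|_2^2+2\rho/d$.*

*Proof.* (1) Count the visits to a state $y$ with nonzero stepsize, going backward in $I$. At the $i$-th such visit, $\omega_k\ge x(1-x)^{i-1}q(y)$. These visits therefore contribute at least $(1-e^{-xm/(8Bdt)})q(y)\ge\rho q(y)$. Summing over $y$ gives the lower bound.

Next, $q_{k+1}\le q+\sum_{j\in I}\omega_j|a_j|$ entrywise, and $\|a_j\|_1\le2$. Hence $\sum_I\omega_k\le x\Lambda(1+2\sum_I\omega_k)$, which gives the upper bound by (9).

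Let $A_k=a_k\mathbf 1_{S_k}^\top$, so that $q_k=(\mathrm{Id}-\alpha_kA_k)q_{k+1}$. For any interval of length $w$, the nonnegative matrix $\sum_k|A_k|$ has row and column sums at most $2\Lambda(w)$. Its Euclidean operator norm is therefore at most $2\Lambda(w)$. In the expansion of a product of the matrices $\mathrm{Id}-\alpha_kA_k$ over part of $I$, the sum of the terms of order $j$ is dominated entrywise by $(x\sum_I|A_k|)^j$. Its norm is at most $(2x\Lambda)^j\le2^{-j}$. This proves $\|q_k\|_2\le2\|q\|_2$.

(2) Let $I'$ consist of the first $m-r$ times of $I$. Keep the first-order terms from $I'$ in the same expansion, and bound the rest in norm. On $\mathcal A$,
$$\|q'\|_2^2\le\big(1+4x\Lambda(r)+32x^2\Lambda^2\big)\|q\|_2^2-2\sum_{k\in I'}\alpha_kq^\top A_kq.\tag{10}$$
By (7), we may take the expectation of $A_k$, for $k\in I'$, with $q$ held fixed. For fixed $q$,
$$\mathbb E[q^\top A_kq]=\theta\,\mathbb Eq(S_0)^2+\frac12\sum_ib_i\,\mathbb E\big(q(S_0)-q(S_i)\big)^2\ge0.$$
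The triangle inequality in $L^2$, stationarity and (7) give
$$t^2\,\mathbb E\big(q(S_0)-q(S_i)\big)^2\ge\mathbb E\big(q(S_0)-q(S_{it})\big)^2\ge\operatorname{Var}_\kappa(q)\ge\frac{\|q\|_2^2-1/d}{Bd}.$$
The last step uses $\kappa\ge1/(Bd)$ and $\|q\|_1\le1$. Hence $\mathbb E[q^\top A_kq]\ge(\|q\|_2^2-1/d)/(2Bdt^2)$.

There are at least $m/(2t)$ marked times in $I'$. The last term of (10) thus has expectation at most $-2\rho(\mathbb E\|q\|_2^2-1/d)$. The claim follows from (9). ∎

By part (1), (5) and (8), we have $M_0\le(1-\theta\rho(\alpha))^K\le T^{-2}$ on $\mathcal A$. Thus $|q_0^\top e_0|\le1/T$ on $\mathcal A$.

Let $\alpha'\in\{\alpha,\theta\alpha\}$ be the nonzero stepsize in the second stage. Iterating part (2) and then using part (1),
$$\mathbb E\|q_k\|_2^2\le4(1-\rho(\alpha'))^{\min\{K,\lfloor(T-k)/m\rfloor\}}+8/d,\qquad k\le T.\tag{11}$$
By (8), the right-hand side is $O(1/d)$ when $k\le T/2+m$.

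### A.3 Step Two: The Leading Noise Term

Let $I_p=[pr,(p+1)r)$ be the short blocks. By (3), $\sum_k\omega_k\xi_k=\sum_pX_p-Y$, where
$$X_p=\sum_{k\in I_p}\alpha_kq_{(p+2)r}(S_k)\xi_k,\qquad Y=\sum_p\sum_{k\in I_p}\sum_{j=k+1}^{(p+2)r-1}\alpha_k\omega_ja_j(S_k)\xi_k.$$
The variable $X_p$ is $\mathcal G_{pr}$-measurable. By (7), it has mean zero given $\mathcal G_{(p+2)r}$. Hence $\mathbb E(\sum_pX_p)^2\le3\sum_p\mathbb EX_p^2$, and we may compute $\mathbb EX_p^2$ with $q=q_{(p+2)r}$ held fixed.

For fixed $q$, write $X_p=\sum_lW_l\delta_l$, where $W_l=\sum_{k\in I_p}\alpha_kh_{l-k}q(S_k)$ is $\mathcal F_l$-measurable. Then $\mathbb EX_p^2\le9\tau^2\sum_l\mathbb EW_l^2$. The expectation $\mathbb E[q(S_k)q(S_{k'})]$ is always at most $B\|q\|_2^2/d$, and it is at most $2B^2/d^2$ when $|k-k'|\ge t$. Also, $\sum_lh_{l-k}h_{l-k'}$ is at most $\nu$, and its sum over $k'$ is at most $\bar n^2$. Therefore
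$$\mathbb EX_p^2\lesssim r\max_{k\in I_p}\alpha_k^2\left(\frac\nu d\,\mathbb E\|q_{(p+2)r}\|_2^2+\frac{\bar n^2}{d^2}\right).$$
Summing over $p$, and using (11) and $\nu\le\bar n^2$, gives
$$\mathbb E\Big(\sum_pX_p\Big)^2\lesssim\frac{\nu\alpha'^2m}{d\,\rho(\alpha')}+\frac{\bar n^2\alpha^2T}{d^2}\lesssim\nu\alpha'+\frac{H^2}T.\tag{12}$$

### A.4 Step Three: Handling the Markovian Correction

**The constant and two-stage schedules.** We need the following covariance estimate, which has no factor of $\nu$.

**Lemma A.2.** *Fix a state $x$ and an integer $i\ge0$, and let $\phi_j=\mathbb 1\{S_j=x,\ S_{j+i}=S_0\}$. Then $\sum_{j=1}^{2r}|\mathbb E[\phi_j\xi_0]|\lesssim\Lambda/d$.*

*Proof.* Consider $\mathbb E[\phi_j\delta_l]$ for $l\ge0$.

- If $l\ge j+i$, it vanishes because $\phi_j$ is $\mathcal F_l$-measurable.
- If $j\le l<j+i-t$, then (7) lets us replace $\mathbb E[\phi_j\mid\mathcal F_{l+1}]$ by $\mathbb 1\{S_j=x\}\kappa(S_0)$.
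- If $l<j-t$, we may replace it by $\kappa(x)P^i(x,S_0)$.

Both replacements are $\mathcal F_l$-measurable, so they contribute zero. At most $2t$ values of $l$ remain, and thus $|\mathbb E[\phi_j\xi_0]|\le6\tau t\,\mathbb E\phi_j$.

We always have $\mathbb E\phi_j\le B/d$. For $j\ge t$,
$$\mathbb E\phi_j=\sum_y\kappa(y)P^j(y,x)P^i(x,y)\le2B^2/d^2.$$
Summing over $j$ and using $1+r/d\le\Lambda$ proves the lemma. ∎

Let $Y_p$ be the $p$-th summand of $Y$, with $\omega_j$ replaced by $\alpha_jq_{(p+3)r}(S_j)$. Put $\beta=\alpha\Lambda/\theta\lesssim D/(\theta^2T)$. We bound three contributions to $Y$.

*The replacement error.* By (3), the change in $\omega_j$ is at most $\alpha\sum_{i=pr}^{(p+3)r-1}\omega_i|a_i(S_j)|$. On $\mathcal A$, the sums $\sum_k|a_j(S_k)|$ and $\sum_j|a_i(S_j)|$ over the relevant ranges are at most $2\Lambda$. Hence (5) gives
$$\Big|Y-\sum_pY_p\Big|\le12\alpha^2\Lambda^2t\sqrt\nu/\theta\lesssim\beta\,\alpha\Lambda\sqrt\nu.$$

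*The conditional means.* By (7), we may hold $q_{(p+3)r}$ fixed. Expand $a_j(S_k)$ and apply Lemma A.2 for each value $x$ of $S_j$. Since $\|q_{(p+3)r}\|_1\le1$, we get $|\mathbb E[Y_p\mid\mathcal G_{(p+3)r}]|\lesssim r\alpha^2\Lambda/d$. The sum over $p$ is $\lesssim T\alpha^2\Lambda/d\lesssim\beta$.

*The fluctuations.* The variables $Y_p-\mathbb E[Y_p\mid\mathcal G_{(p+3)r}]$ are orthogonal at lags of three or more. Let $Z_p=\sum_{j=pr}^{(p+2)r-1}q_{(p+3)r}(S_j)$. On $\mathcal A$, we have $|Y_p|\lesssim\alpha^2\Lambda\sqrt\nu Z_p$ and $Z_p\le\Lambda$. By (7), $\mathbb EZ_p\le4Br/d$. Hence
$$\sum_p\mathbb EY_p^2\lesssim T\alpha^4\Lambda^3\nu/d\lesssim\beta^2\,\alpha\Lambda\theta\nu.$$

By (9) and the hypotheses on $T$, we have $\alpha\Lambda\theta\nu\lesssim D\nu/T\lesssim1$ and $\alpha^2\Lambda^2\nu\lesssim\frac D{\theta^2T}\cdot\frac{D\nu}T\lesssim1$. Combining the three contributions,
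$$\mathbb EY^2\lesssim\beta^2\lesssim\left(\frac d{\theta^2T}\right)^2+\frac{n\nu}{\theta^2T}.\tag{13}$$

**The thinned schedule.** Only marked times contribute to $Y$. For marked $j$, let $L_j$ be the sum of $|a_j(S_k)|$ over marked $k\ge0$ with $j-2r<k<j$. These times satisfy $k\le j-t$, so (7) gives $\mathbb E[L_j\mid\mathcal G_j]\le\zeta:=8Br/d$.

Let $\Sigma_p=\sum_{j\in I_p}\omega_jL_j$. On $\mathcal A$, we have $|Y|\le\alpha t\sqrt\nu\sum_p\Sigma_p$, and Lemma A.1 gives $\Sigma_p\le4\alpha\Lambda^2$. The variable $\Sigma_p$ is $\mathcal G_{(p-2)r}$-measurable for $p\ge2$. By (5),
$$\mathbb E\sum_p\Sigma_p\le\zeta/\theta,\qquad\mathbb E\Big[\sum_{p'\le p-3}\Sigma_{p'}\ \Big|\ \mathcal G_{(p-2)r}\Big]\le\zeta/\theta.$$
Expanding the square gives $\mathbb E(\sum_p\Sigma_p)^2\lesssim(\alpha\Lambda^2+\zeta/\theta)\zeta/\theta$. Since $\alpha\Lambda\le1$ and $\alpha\zeta/\theta\lesssim n/(\theta^2T)\le1$, we obtain
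$$\mathbb EY^2\lesssim\frac{n\nu}{\theta^2T}.\tag{14}$$

Finally, combine (4), the bound on $q_0^\top e_0$, and (12) with (13) or (14). We have $H^2\le n\nu/\theta^2$. Also, $\alpha'\lesssim d/T$ for the two-stage and thinned schedules, and $\alpha'\lesssim d/(\theta T)$ for the constant schedule. This proves Proposition 2.1. ∎

## B Proof of Proposition 2.2 (1)–(3)

Take $q_T=\mathbf 1_s$. By (4),
$$V_T(s)=\sum_lW_lR_l,\qquad W_l=\sum_k\omega_kh_{l-k}\ge0,\qquad V_T(s)\le\sum_lW_l=\theta H\sum_k\omega_k.\tag{15}$$
The weights $W_l$ depend only on the states, and the rewards are conditionally independent given the states. Since $R_0^2\le R_0$, Assumption 2.2 implies $V_\pi(s)\ge\sigma^2H$.

### B.1 Proof of Parts (1) and (3)

Condition on the state sequence. Because the weights are nonnegative, the conditional variance of $V_T(s)$ is at least
$$\sigma^2\sum_lW_l^2\ge\sigma^2\nu\sum_k\omega_k^2.\tag{16}$$

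If $\sum_lW_l\le\sigma^2H/2$, the squared error is at least $\sigma^4H^2/4$, by (15). Otherwise, since at most $T+n$ weights are nonzero, the left-hand side of (16) is at least $\sigma^6H^2/(4(T+n))$. This proves the second bound in part (1).

Let $N_s$ be the number of visits to $s$ before time $T$. At each such visit $k$,
$$\omega_k\ge w_k:=\alpha_k\prod_{j>k:\,S_j=s}(1-\alpha_j).$$
Let $w=\sum_{k:\,S_k=s}w_k$. Every target in (1) is at most $H$ and $V_0=0$, so $V_T(s)\le wH$.

If $w\le\sigma^2/2$, the squared error is again at least $\sigma^4H^2/4$. Otherwise, (16) is at least $\sigma^2\nu w^2/N_s$. Since $\nu\le H^2$, the conditional mean-square error is at least $\sigma^6\nu/(4(N_s+1))$ in both cases. Averaging over $s$, with $\sum_sN_s=T$ and Jensen's inequality, completes part (1).

For a constant stepsize $\alpha$, we have $\sum w_k^2\ge\alpha w/2$. The same two cases give $\mathcal E_T\ge\sigma^4\alpha\nu/4$. On the independent MRP, $\sigma=1/2$ and $\mathbb E\omega_k\le\alpha/d$. If $\mathcal E_T\le1/16$, some state has $\mathbb EV_T(s)\ge H/4$. Then (15) forces $\alpha\ge d/(4\theta T)$, which proves part (3). ∎

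### B.2 Proof of Part (2)

**Lemma B.1.** *Under Assumption 2.1, every stepsize sequence in $[0,1]$ satisfies $\mathbb E\sum_k\omega_k\le4Bt_0^2(1+T/d)$.*

*Proof.* Write $t=t_0$. Since $\omega_k\le1$, we may assume $d>4Bt^2$. Extend the stationary chain to negative times. From any starting state, the reversed chain is at a given state after $j\ge t$ steps with probability at most $2B/d$.

Run a particle backward from $X_T=s$. A *meeting* occurs at time $k\in[0,T)$ if $X_{k+1}=S_k$. At a meeting, the particle moves to $X_k=S_{k+i}$ with probability $\alpha_kg_i$, for each $i$. In all other cases, $X_k=X_{k+1}$. Since $b_i\le g_i$, induction in (3) shows that $q_k$ is at most the conditional law of $X_k$ given the trajectory. Thus $\mathbb E\sum_k\omega_k$ is at most the expected number of meetings.

Call a pair $(y,x)$ *tight* if the reversed chain from $y$ visits $x$ during steps $1,\dots,t$ with probability at least $1-1/(2t)$. There is no sequence of tight pairs $(x_0,x_1),\dots,(x_{t-1},x_t)$. Otherwise, by the strong Markov property, the reversed chain from $x_0$ would visit $x_t$ at a step in $[t,t^2]$ with probability at least $1/2$. That probability is at most $2Bt^2/d<1/2$.

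The pairs $(S_k,X_k)$ at successive meetings are linked in exactly this way. Hence, among any $t$ successive meetings, at least one has a pair that is not tight.

Call a meeting at time $k$ an *escape* if $S_{k-1},\dots,S_{k-t}$ all differ from $X_k$. Given the states and particle positions from time $k$ onward, a meeting whose pair is not tight is an escape with probability at least $1/(2t)$.

After an escape, the next meeting, if there is one, occurs at a time $k'$ with $S_{k'}=X_{k'+t}$. For each $k'$, this event has probability at most $2B/d$. So the expected number of escapes is at most $1+2BT/d$. The expected number of meetings is then at most
$$t\big(1+2t(1+2BT/d)\big)\le4Bt^2(1+T/d).\qquad∎$$

If $\mathcal E_T\le\sigma^4/4$, some state has $\mathbb EV_T(s)\ge\sigma^2H/2$. Part (2) follows from (15) and Lemma B.1. ∎

## C Proof of Proposition 2.2 (4)

In the lazy MRP, $V_\pi\equiv H/4$ and $\delta_k=R_k-1/4$. Note that $\delta_k$ is independent of $\mathcal G_{k+1}$. Let $q_T$ be uniform, and put $u_k=q_{k+1}(S_k)$ and $\mu_k=\mathbb EM_k$. By (4) and Jensen's inequality,
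$$\sqrt{\mathcal E_T}\ge\frac H4\mu_0-\sum_k\alpha_k\mathbb E[u_k\xi_k].\tag{17}$$

### C.1 Step One: Decomposition into Runs

Fix $k$ and let $L=\min\{l\ge0:R_{k+l}=0\}$, so that $\mathbb P(L=l)=\frac34\,4^{-l}$. Given $L=l$, we have $S_k=\dots=S_{k+l}$. This state is uniform and independent of the trajectory from time $k+l+1$ onward, which has its unconditional law. By (3),
$$u_k=\hat\Pi\,q_{k+L+1}(S_k),\qquad\hat\Pi=\prod_{j=k+1}^{k+L}\Big(1-\alpha_j+\alpha_j\sum_ib_i\mathbb 1\{S_{j+i}=S_k\}\Big)\in[0,1].\tag{18}$$

Put $\eta=4\theta/d$. We claim that for all $k$,
$$\mathbb Eu_k\le2\mu_{k+1}/d,\qquad\mu_k\le\mu_{k+1}\le(1+\eta\alpha_k)\mu_k.\tag{19}$$
Since $d\ge4$, the first statement implies the second by (5). The first is trivial for $k\ge T-1$. If both hold at all later times, then (18) gives $\mathbb Eu_k\le\mu_{k+1}\mathbb E[2^L]/d=3\mu_{k+1}/(2d)$. This proves (19) by backward induction.

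Write $\alpha=\alpha_{k+1}$ and $\mu=\mu_{k+1}$. Because the stepsizes are non-increasing, (19) gives
$$\mu_{k+1+i}\le e^{\eta i}\mu,\qquad\mu_{k+1+i}-\mu\le\eta\alpha\,ie^{\eta i}\mu.\tag{20}$$
Since $d\ge8\bar n$, we have $\eta\le1/(2H)$, and so $\gamma^ie^{\eta i}\le e^{-i/(2H)}$. Also, $\sum_ig_i\min(i,H)\le2\bar n$. Consequently,
$$\sum_ib_i\,ie^{\eta i}\le2\bar n,\qquad\sum_jh_j\,je^{\eta j}\le\sum_ig_i\min(iH,4H^2)\le8H\bar n.\tag{21}$$

### C.2 Step Two: The Sign of the Bias

**Lemma C.1.** *If $d\ge C\bar n^2$, then $\mathbb E[u_k\xi_k]\le-\alpha_{k+1}\mu_{k+1}/(16d)$.*

*Proof.* Let $\Pi(L)$ be the product in (18) with the inner sum restricted to $j+i\le k+L$. All the retained indicators equal one, so this is a deterministic function of $L$. We have $\Pi(0)=1$ and $\Pi(1)=1-\alpha$.

We first bound the effect of replacing $\hat\Pi$ by $\Pi(L)$. On $\{L=l\}$,
$$0\le\hat\Pi-\Pi(l)\le\alpha\sum_{j=k+1}^{k+l}\ \sum_{i:\,j+i>k+l}b_i\mathbb 1\{S_{j+i}=S_k\}.$$
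For such $i$ and $j$, recursion (3) gives $q_{k+l+1}(S_{j+i})\le\sum_{v=k+l+1}^{j+i}u_v$, a sum of at most $i$ terms. By (19) and (20),
$$\mathbb E\big[\mathbb 1\{S_{j+i}=S_k\}q_{k+l+1}(S_k)\mid L=l\big]=\frac1d\,\mathbb Eq_{k+l+1}(S_{j+i})\le\frac{2ie^{\eta(l+i)}\mu}{d^2}.$$
Now use $|\xi_k|\le\bar n$, (21), and $\mathbb E[(L+1)^2e^{\eta L}]\le C$. The replacement changes $\mathbb E[u_k\xi_k]$ by at most $C\alpha\mu\bar n^2/d^2$.

Next, let $\psi(l)=\mathbb E[\xi_k\mid L=l]=\frac34\sum_{i<l}h_i-\frac14h_l$. Averaging over $S_k$,
$$d\,\mathbb E[q_{k+l+1}(S_k)\xi_k\mid L=l]=\mu_{k+l+1}\psi(l)+\sum_{i>l}h_i\,\mathbb E[M_{k+l+1}\delta_{k+i}].\tag{22}$$
The variable $\delta_{k+i}$ is independent of $M_{k+i+1}$, and $M_j$ is non-decreasing in $j$. Hence $|\mathbb E[M_{k+l+1}\delta_{k+i}]|\le\mu_{k+i+1}-\mu$. By (20) and (21), the sum in (22) has absolute value at most $32\alpha\mu\bar n^2/d$.

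Replacing $\mu_{k+l+1}$ by $\mu$ in (22) costs at most $C\alpha\mu/d$ on average over $L$, by (20) and $|\psi(l)|\le l+1$. We conclude that
$$\mathbb E[u_k\xi_k]\le\frac\mu d\Big(\mathbb E[\Pi(L)\psi(L)]+\frac{C\alpha\bar n^2}d\Big).$$
Finally, $\mathbb E\psi(L)=0$, and $\psi(l)\ge1/2$ for $l\ge1$. Therefore
$$\mathbb E[\Pi(L)\psi(L)]=-\mathbb E[(1-\Pi(L))\psi(L)]\le-\frac\alpha2\,\mathbb P(L=1)=-\frac{3\alpha}{32}.$$
The lemma follows when $d/\bar n^2$ is large enough. ∎

### C.3 Step Three: Optimizing over Stepsizes

By (17), Lemma C.1 and $\alpha_k\ge\alpha_{k+1}$,
$$\sqrt{\mathcal E_T}\ge\frac H4\mu_0+\frac1{16d}\sum_{k=1}^{T-1}\alpha_k^2\mu_k.$$
If $\mu_0\ge1/4$, we are done. Otherwise $\mu_1\le1/2$, and (19) gives
$$\tfrac12\le\mu_T-\mu_1\le\eta\sum_{k=1}^{T-1}\alpha_k\mu_k.$$
Since $\mu_k\le1$, the Cauchy–Schwarz inequality yields $\sum_{k=1}^{T-1}\alpha_k^2\mu_k\ge d^2/(64\theta^2T)$. This completes the proof. ∎

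## D Proof of Theorem 3.1

We may assume $T\le dH^2/\epsilon$, and we set $\alpha_T=0$. Write $O^*(x)$ for a quantity bounded in absolute value by $(2H/\epsilon)^{C'}x$, with $C'$ numerical. Let $\varrho=\gamma\lambda$, $\ell=1/(1-\varrho)\le H$ and $\theta=\ell/H$. Then $\ell(\gamma-\varrho)=1-\theta$, and $\|z_k\|_1\le\ell$ is deterministic. Define
$$y_k=V_k(S_k),\quad w_k=V_k(S_{k+1}),\quad\Delta_k=R_k+\gamma w_k-y_k,\quad\zeta_k=z_k(S_k),\quad U_k=1-y_k/H.$$

Put $R_{-1}=0$ and $z_{-1}=0$. The *run* containing time $k$ starts at time $i$ if $R_{i-1}=0$ and $R_i=\dots=R_{k-1}=1$. The second requirement has probability $4^{-(k-i)}$ and is independent of $\mathcal F_i$. Let $o_i=(1-R_{i-1})z_{i-1}(S_i)$ be the old trace found at the start of a run. Within the run,
$$\zeta_j=\varrho^{j-i+1}o_i+\sum_{v=0}^{j-i}\varrho^v,\qquad U_k=U_i\prod_{j=i}^{k-1}(1-\alpha_j\zeta_j/H).\tag{23}$$
Each factor lies in $[0,1]$, so $|y_k|\le|y_i|+H$.

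### D.1 Step One: A Moment Bound

Let $G=1+\max_{k\le T}\mathbb E[|y_k|+\|V_k\|_1/d]$. We show that $G=O^*(1)$.

We have $\mathbb E|\Delta_k|\le2G$, and each entry changes by at most $H|\Delta_k|$ at step $k$. Hence
$$\mathbb E\sum_xz_k(x)|V_k(x)|=\sum_{i\le k}\varrho^{k-i}\,\mathbb E|V_k(S_i)|\le\sum_{i\le k}\varrho^{k-i}(1+2H(k-i))G=O^*(G).$$
A new run starts at a uniform state, and $|y_i|\le|w_{i-1}|+H|\Delta_{i-1}|$. It follows that
$$\mathbb E\big[o_i(1+|\Delta_{i-1}|+|y_i|)\big]=O^*(G/d).\tag{24}$$
By (23), the event $\alpha_k\zeta_k>1$ requires $o_i>1$ or $k-i+2>\log_2d$. Summing over the start $i$ of the run gives
$$\mathbb E\big[(1+|y_k|)\mathbb 1\{\alpha_k\zeta_k>1\}\big]=O^*(G/d).\tag{25}$$
We have $y_{k+1}-w_k=\alpha_kz_k(S_{k+1})\Delta_k$, and $\Delta_k=U_k$ when $R_k=1$. So (24) and (25) give
$$\mathbb E|y_{k+1}-w_k|\le1+\mathbb E|y_k|/H+O^*(G/d).\tag{26}$$

Let $\hat V_k=V_k-\alpha_ky_kz_k$. From (6),
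$$\hat V_{k+1}+\alpha_{k+1}y_{k+1}\mathbf 1_{S_{k+1}}=\hat V_k+z_k\big(\alpha_k(R_k+\gamma w_k)-\alpha_{k+1}\varrho y_{k+1}\big).$$
The entry $\hat V_{k+1}(S_{k+1})$ equals $(1-\alpha_{k+1}\zeta_{k+1})y_{k+1}$. Hence the $\ell_1$-norms of the two terms on the left add whenever $\alpha_{k+1}\zeta_{k+1}\le1$. The last term on the right has $\ell_1$-norm at most
$$\ell\alpha_k(1+|w_k-y_{k+1}|)+\big((1-\theta)\alpha_{k+1}+H(\alpha_k-\alpha_{k+1})\big)|y_{k+1}|.$$
By (25) and (26), the quantity $\Psi_k=\mathbb E[\|\hat V_k\|_1+\theta\alpha_k|y_k|]$ therefore satisfies
$$\Psi_{k+1}\le\Psi_k+2H+HG(\alpha_k-\alpha_{k+1})+O^*(G/d).$$

Summing from $\Psi_0=0$ and using $T/d=O^*(1)$, we get $\mathbb E\|V_k\|_1/d=O^*(1+G/d)$. Also, $|y_k|\le|y_i|+H$ and (24) give $\mathbb E|y_k|\le H+\max_i\mathbb E\|V_i\|_1/d+O^*(G/d)$. Thus $G=O^*(1+G/d)$, and the hypothesis on $d$ implies $G=O^*(1)$.

### D.2 Step Two: The Mean Dynamics

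Let $\bar v_k=\mathbb E\sum_sV_k(s)/d$, $x_k=\mathbb Ey_k-\bar v_k$ and $f_k=H/4-\bar v_k$. Put $\beta_k=\alpha_k\|z_k\|_1/(dH)\le1/d$. Since $\mathbb Ew_k=\frac14\mathbb Ey_k+\frac34\bar v_k$, equations (6) and (24) give
$$f_{k+1}=(1-\beta_k)f_k+(1-\gamma/4)H\beta_kx_k,\qquad x_{k+1}=\frac{x_k}4+\alpha_k\Big(\frac14\mathbb E[\zeta_kU_k]+O^*(1/d)\Big).\tag{27}$$

On a run starting at $i$, (23) gives $\zeta_kU_k=\varphi_{i,k}(o_i)U_i$ for a deterministic function $\varphi_{i,k}\ge0$. It satisfies $\varphi_{k,k}(0)=1$ and $|\varphi_{i,k}(o_i)-\varphi_{i,k}(0)|\le(k-i+1)o_i$. By (24),
$$\mathbb E[\zeta_kU_k]=\sum_{i\le k}4^{-(k-i)}\varphi_{i,k}(0)\,\mathbb E[(1-R_{i-1})U_i]+O^*(1/d).$$
The last expectation equals $1$ for $i=0$. For $i\ge1$, it equals $\frac34(1-\bar v_{i-1}/H)+O^*(1/d)$, which is at least $1/2$ if $f_{i-1}\ge0$. Starting from $x_0=0$ and $f_0=H/4$, induction in (27) now gives $f_k\ge0$ and $x_{k+1}\ge\alpha_k/10$ throughout.

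The stepsizes are non-increasing and $\alpha_k\ge dH\beta_k/\ell$. Hence, for $k\ge1$,
$$f_{k+1}\ge(1-\beta_k)f_k+\frac{dH^2}{20\ell}\beta_k^2.$$
Let $\Pi_k=\prod_{j=k}^{T-1}(1-\beta_j)$, so that $\sum_{k\ge1}\beta_k\Pi_{k+1}=1-\Pi_1$. Using $f_1\ge H/8$ and the Cauchy–Schwarz inequality,
$$\sqrt{\mathcal E_T}\ge f_T\ge\frac H8\Pi_1+\frac{dH^2}{20\ell}\cdot\frac{(1-\Pi_1)^2}T\ge\min\left\{\frac H{16},\frac{dH^2}{80\ell T}\right\}.$$
Since $\epsilon\le1/32$, the theorem follows. ∎
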